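\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=magenta]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Pa}{\operatorname{Pa}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\E}{\mathbb{E}}

\title{Polynomial Time Reinforcement Learning in Factored State MDPs\\ without Variable Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard way to solve a factored Markov decision process is to write its value function in a local basis and run variable elimination, at a cost exponential in the width of a cost network. We show that for discounted and average reward problems with a fixed number of actions and fixed locality, no bound on the width is needed. The reason is structural. If the optimal value function is within $\epsilon$ of the span of a local basis, then some policy that reads \emph{a constant number of state variables} loses $O(\epsilon)$ per step, with constants independent of the number of variables and basis functions. This gives polynomial-time reinforcement learning with $\sqrt T$ regret, plus $O(\epsilon T)$ under misspecification. The learner uses no planning oracle and need not know the basis or the transition structure. For $n$ binary variables, $A$ actions and scopes of size $\zeta$, the exponent of $n$ in the running time is $(A\zeta)^{O(\zeta)}$. Under the randomized exponential time hypothesis, exponent $A^{\Omega(\zeta)}$ is necessary in the average reward setting when $A$ is large.
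\end{abstract}

\section{Introduction}

A factored MDP (FMDP) describes exponentially many states by a few local tables. Polynomially many samples suffice for reinforcement learning (RL) in this model \citep{kearns,osband}, but the algorithms call a planner, and planning is intractable \citep{mundhenk}. The usual response is to suppose that the optimal value function $V^*$ is, at least approximately, a sum of local functions \citep{koller,guestrin}. It is natural to ask whether this assumption by itself makes RL computationally tractable.

The known route needs more. To check the Bellman inequalities for one candidate value function, one must maximize a sum of local functions over all states, which is NP-hard. \citet{guestrin} do this by variable elimination, which is efficient when the \emph{cost network} of the scopes has small induced width. \citet{deng} bring this approach to RL in Factored State MDPs (FSMDPs), whose factors may be correlated. They assume a known basis, a known transition structure, exact linearity and small width. They motivate the last assumption by the hardness of RL with general linear value functions \citep{kane}. Small width already fails for pairwise interactions on a two-dimensional grid.

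We remove all four assumptions for discounted and average reward problems, when the number of actions, the scope size and the alphabet size are fixed. Our starting point is that the optimality gap of each action is a low-degree polynomial in the state, and that at every state one of these few polynomials vanishes. This turns out to be a strong constraint. We use it to show that: 1) some optimal policy depends on a bounded number of state variables, and this conclusion is stable under approximation (\textbf{Thm.}~\ref{thm:structure}); 2) optimistic planning therefore reduces to polynomially many small linear programs, which never check a Bellman inequality (\textbf{Thm.}~\ref{thm:exact}); and 3) an approximation error in $V^*$ costs the learner only a dimension-free multiple of that error per step (\textbf{Thm.}~\ref{thm:robust}).

The exponent in our running time is large. We show that it must be, and determine its growth up to a constant power (\textbf{Thm.}~\ref{thm:lower}). The structure theorem also holds at every step of the fixed-horizon model of \citet{deng}. The polynomial running times need a stationary value function, so they cover episodes of geometric length but not step-dependent weights.

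\subsection{Related Works}

The regret bounds of \citet{osband}, \citet{xu} and \citet{rosenberg} assume a planning oracle, and the last of these allows unknown structure. \citet{szita} give a polynomial-time learner that competes with the fixed point of a particular approximate value iteration. Its error depends on their normalized projection, and need not vanish when $V^*$ lies in the span of the basis.

For general features, linearity of $Q^*$ and $V^*$ permits sample-efficient RL \citep{du21}, but not polynomial-time RL unless $\mathrm{NP}=\mathrm{RP}$, even with two actions \citep{kane,kane23}. Efficient algorithms exist under Bellman completeness \citep{golowich,fan}, which constrains the backup of every linear function. We constrain only $V^*$. With general features, a sample-efficient learner can also be forced to amplify misspecification by a factor that grows with the dimension \citep{du20,lattimore}.

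\citet{allender} and \citet{liberatore} show that compact MDPs need not have compact value functions or policies. \citet{koller} represent greedy policies by decision lists when each action changes only a few factors. Our actions may change every factor.

The closest mathematical work is the theorem of \citet{kothari} on rational degree. They show that if exactly one of two low-degree polynomials vanishes at each point of the hypercube, then a shallow decision tree finds which. We borrow their idea of bounding block sensitivity at a maximizer, together with the degree reduction of Nisan and Smolensky \citep[see][]{buhrman}. \citet{rajagopalan} and \citet{pednekar} study related exact and approximate representations, and \citet{linial} study the degree one case of covers by hyperplanes. We need many polynomials, which are only known to be small, with no separation between small and large values. We also need a \emph{nonadaptive} description of the policy that is much shorter than the tree.

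\section{Preliminaries}

An MDP has states $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, a transition kernel $P$, and rewards in $[0,1]$ with mean $\overline R(s,a)$. Write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. The three usual optimality equations are
\begin{align}
\text{finite horizon:}\quad & V^*_\ell=\max_aQ^*_\ell(\cdot,a), & Q^*_\ell&=\overline R+PV^*_{\ell+1},\quad V^*_{\tau+1}=0, \label{eq:fh}\\
\text{discounted:}\quad & V^*=\max_aQ^*(\cdot,a), & Q^*&=\overline R+\gamma PV^*, \label{eq:disc}\\
\text{average reward:}\quad & g^*+V^*=\max_aQ^*(\cdot,a), & Q^*&=\overline R+PV^*. \label{eq:avg}
\end{align}
In each case let $\gap(s,a)=\max_{a'}Q^*(s,a')-Q^*(s,a)$, with one such function per step in \eqref{eq:fh}. A policy whose gaps are all at most $\eta$ loses at most $\tau\eta$, $\eta/(1-\gamma)$ and $\eta$, respectively.

For learning, the agent follows a single trajectory and observes the states $s_t$ and the scalar rewards $r_t$. We assume that \eqref{eq:avg} has a solution $(g^*,V^*)$, not necessarily unique, with $\max V^*-\min V^*\le B$ for a known integer $B\ge1$. Then $g^*\in[0,1]$ is the optimal average reward, and we define
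\[
\Reg(T)=Tg^*-\sum_{t=1}^Tr_t .
\]

\subsection{Factored State MDPs and Local Value Functions}

Let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$ with $|\mathcal S_i|\le\kappa$, where $\kappa\ge2$. For $Z\subseteq[m]$, let $s[Z]$ be the restriction of $s$ to $Z$.

\begin{definition}[after \citealp{deng}]
An \emph{FSMDP with scope size $\zeta$} has basis scopes $Z_1,\dots,Z_\phi$, parent scopes $\Pa(Z_j)$ and reward scopes $Z^R_1,\dots,Z^R_l$, all of size at most $\zeta$. The law of $s'[Z_j]$ given $(s,a)$ depends only on $s[\Pa(Z_j)]$ and $a$, and $\overline R(s,a)=\sum_iR_i(s[Z^R_i],a)$.
\end{definition}

\begin{definition}
Let $\mathcal V$ be the space of all functions $\sum_jv_j(s[Z_j])$. The \emph{misspecification} is $\epsilon=\min_{V\in\mathcal V}\|V-V^*\|_\infty$. In \eqref{eq:fh} we take the largest value over the steps.
\end{definition}

The space $\mathcal V$ contains the span of every basis on these scopes, so a linear value function means $\epsilon=0$.

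We encode each variable by $\lceil\log_2\kappa\rceil$ bits, using a surjection onto $\mathcal S_i$, and set
\[
n=m\lceil\log_2\kappa\rceil,\qquad d=\zeta\lceil\log_2\kappa\rceil .
\]
Functions of the state become functions on $\{0,1\}^n$. A policy on $\{0,1\}^n$ acts on states through a fixed encoding of each variable. The \emph{degree} of a function on $\{0,1\}^n$ is that of its multilinear polynomial. For $V\in\mathcal V$, each of $V$, $\overline R(\cdot,a)$ and $PV(\cdot,a)$ is a sum of functions of at most $d$ bits, and so has degree at most $d$.

\begin{remark}
Discounted problems are included in our learning model. Suppose that after each step the episode ends with probability $1-\gamma$ and restarts from a distribution $\rho$. The kernel $\gamma P+(1-\gamma)\rho$ is an FSMDP with the same scopes. The solution $V^*$ of \eqref{eq:disc} solves \eqref{eq:avg} for this kernel, with $g^*=(1-\gamma)\E_\rho V^*$, the same gaps, and $B=\lceil1/(1-\gamma)\rceil$.
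\end{remark}

\section{Linear $V$ Functions Force Simple Policies}

Our constants depend only on $A$ and $d$:
\begin{gather*}
q=32A^2d^2,\qquad \Gamma=(6q)^d,\qquad C_0=\Gamma^{2(d+1)},\qquad D=32A^3d^4,\\
N_0=(D^2+1)^d,\qquad L=4\cdot9^dN_0^2,\qquad \Lambda=2N_0^2(6L^2)^d,\\
U=ADL=(Ad)^{O(d)},\qquad C=2(\Lambda C_0+1)=(Ad)^{O(d^2)}.
\end{gather*}

\begin{theorem}\label{thm:structure}
There is a list $\Pi$ of at most $(2n+2)^U$ policies, each reading at most $U$ bits, that depends only on $(n,A,d)$ and can be tabulated in time $(n+1)^{O(U)}$, with the following property. For every FSMDP with these parameters and misspecification $\epsilon$, under any of \eqref{eq:fh}--\eqref{eq:avg}, some $\mu^\circ\in\Pi$ satisfies
\[
\gap(x,\mu^\circ(x))\le C\epsilon\qquad\text{for all }x\in\{0,1\}^n .
\]
Some decision tree of depth at most $D$ satisfies the same bound. In \eqref{eq:fh} there is one such policy for each step.
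\end{theorem}

In particular, a linear value function implies an \emph{optimal} policy that reads $U$ bits, however large $n$ is. The theorem rests on two facts about polynomials, proved in \textbf{Appx.}~\ref{appx:structure}. A \emph{subcube of codimension $k$} is a subset of $\{0,1\}^n$ obtained by fixing $k$ bits. We write $\|f\|_\sigma=\max_{x\in\sigma}|f(x)|$, and a maximum over an empty family is $0$.

\begin{proposition}\label{prop:tree}
Let $f_1,\dots,f_A$ have degree at most $d$, and suppose that $\min_a|f_a(x)|\le\eta$ for all $x\in\{0,1\}^n$. Then a decision tree of depth at most $D$ outputs, on every input $x$, an index $a$ with $|f_a(x)|\le C_0\eta$.
\end{proposition}

\begin{proposition}\label{prop:helly}
Every family $\mathcal F$ of subcubes of codimension at most $D$ has a subfamily $\mathcal G$ with $|\mathcal G|<L$ such that
\[
\max_{\sigma\in\mathcal F}\|f\|_\sigma\le\Lambda\max_{\sigma\in\mathcal G}\|f\|_\sigma\qquad\text{for every $f$ of degree at most $d$.}
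\]
\end{proposition}

The first fact alone gives a polynomial-size policy class, but the exponent is of order $2^D$. The second lowers the exponent to $U$, which \textbf{Thm.}~\ref{thm:lower} shows to be of the right form.

\begin{proof}[Proof of \textbf{Thm.}~\ref{thm:structure}]
A \emph{code} assigns to each action $a$ a family $\mathcal G_a$ of fewer than $L$ subcubes of codimension at most $D$. There are at most $(2n+1)^D$ such subcubes, and hence at most $(2n+2)^U$ codes. Let $Y$ be the set of bits fixed by some subcube of the code, so that $|Y|\le U$. Call $a$ \emph{admissible} at $x$ if
\begin{equation}\label{eq:admissible}
|p(x[Y])|\le\Lambda\max_{\sigma\in\mathcal G_a}\|p\|_\sigma\qquad\text{for every $p$ of degree at most $d$ in the bits $Y$.}
\end{equation}
The policy of the code plays the first admissible action, or the first action if none is admissible. Admissibility depends only on $x[Y]$. It is decided by a linear program of size $2^{O(U)}$, which maximizes $p(x[Y])$ subject to $|p|\le1$ on the subcubes of $\mathcal G_a$. Let $\Pi$ list the policies of all codes.

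Take $V\in\mathcal V$ within $\epsilon$ of $V^*$. Under \eqref{eq:avg}, put $f_a=g^*+V-\overline R(\cdot,a)-PV(\cdot,a)$. Under \eqref{eq:disc} use $V-\overline R-\gamma PV$, and under \eqref{eq:fh} use $V_\ell-\overline R-PV_{\ell+1}$. Then $f_a$ has degree at most $d$ and is within $2\epsilon$ of $\gap(\cdot,a)$. Some gap is zero at each state, so \textbf{Prop.}~\ref{prop:tree} applies with $\eta=2\epsilon$. This gives the decision tree.

Let $\mathcal F_a$ be the set of leaves labelled $a$, and let $\mathcal G_a\subseteq\mathcal F_a$ be given by \textbf{Prop.}~\ref{prop:helly}. These families form a code. At every $x$, the label of the leaf containing $x$ is admissible. Conversely, let $a$ be any action admissible at $x$, and let $p$ be $f_a$ with the bits outside $Y$ fixed as in $x$. The subcubes of $\mathcal G_a$ constrain only bits of $Y$, so $|p|\le2C_0\epsilon$ on each of them. By \eqref{eq:admissible}, $|f_a(x)|\le2\Lambda C_0\epsilon$, and therefore $\gap(x,a)\le C\epsilon$.
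\end{proof}

\begin{remark}
The MDP itself need not be simple. Choose any local dynamics, any $V\in\mathcal V$, and any nonnegative sums of local functions $f_a$ with $\min_af_a\equiv0$. With $\overline R(\cdot,a)=V-PV(\cdot,a)-f_a$, rescaled into $[0,1]$, a multiple of $V$ solves \eqref{eq:avg}. Thus $V^*$ may depend on all variables, the width may be linear in $n$, and the bits read by $\mu^\circ$ need not form a Markov chain.
\end{remark}

\begin{remark}\label{rmk:tight}
The dependence on $A$ and $d$ cannot be removed. For $d\ge2$, every optimal policy may have to read $\binom{A-2}{d-1}$ bits even when $\epsilon=0$. For even $d$, the constant $C$ must be at least $A^d-1$ (\textbf{Appx.}~\ref{appx:examples}).
\end{remark}

\section{Algorithm}

We first treat planning in a known model, which shows how \textbf{Thm.}~\ref{thm:structure} replaces variable elimination. It is hard to check that a low-degree polynomial is nonnegative, but easy to check that it is identically zero.

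\begin{corollary}
Given a discounted FSMDP with rational data and $\epsilon=0$, the function $V^*$ and an optimal policy can be computed exactly, in deterministic time $(n+1)^{O(U)}$ times a polynomial in the input length.
\end{corollary}
\begin{proof}
For each $\mu\in\Pi$, look for $V\in\mathcal V$ with $V(x)=\overline R(x,\mu(x))+\gamma PV(x,\mu(x))$ for all $x$. For each assignment to the bits read by $\mu$, this is an identity between polynomials of degree at most $d$. Comparing coefficients gives at most $2^U(n+1)^d$ linear equations in total. A solution is the value function of $\mu$, so it is at most $V^*$ pointwise. For $\mu^\circ$, the function $V^*$ is a solution. Return the solution with the largest $\sum_sV(s)$, which is computed one scope at a time.
\end{proof}

\subsection{Optimistic Planning}

Suppose that $\epsilon=0$. If the scopes are known, let $\mathcal I$ consist of all sets of bits that lie within a single basis, parent or reward scope. If they are unknown, let $\mathcal I$ consist of all sets of at most $d$ bits. Put $N=1+A|\mathcal I|$. A \emph{hypothesis} $\theta=(g,(\theta_{a,I}))\in\mathbb R^N$ specifies an average reward $g\in[0,1]$ and gaps
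\[
f^\theta(x,a)=\sum_{I\in\mathcal I}\theta_{a,I}(-1)^{\sum_{i\in I}x_i},\qquad|\theta_{a,I}|\le2B .
\]
The true gaps have this form. They lie in $[0,B+1]$, so their Fourier coefficients obey the stated bound. Together with $g^*$ they define a hypothesis $\theta^*$. For $T\ge2$ and $\delta\in(0,1)$, set
\[
\beta=\Big\lceil4B\sqrt{\log(2T^2/\delta)}\Big\rceil,\qquad w(t)=\lceil\beta\sqrt t\rceil,\qquad K=\lceil N\log(1+NT)\rceil .
\]

The learner divides time into epochs $E_1,E_2,\dots$. Before epoch $k$, the planner solves
\begin{align}
\max_{\mu\in\Pi,\ \theta}\ g\quad\text{s.t.}\quad & f^\theta(x,\mu(x))=0 && \forall x\in\{0,1\}^n, \label{eq:tight}\\
&\Big|\sum_{t\in E_j}\big(g-f^\theta(s_t,a_t)-r_t\big)\Big|\le w(|E_j|) && \forall j<k. \label{eq:data}
\end{align}
\textbf{Alg.}~\ref{algo:exact} follows the resulting policy until the rewards contradict the hypothesis. This is optimistic elimination in the manner of \citet{jiang} and \citet{du21}. The new point is that the optimization can be solved efficiently.

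\begin{algorithm}[tb]
\caption{Optimistic learning with a linear value function}\label{algo:exact}
\begin{algorithmic}
\FOR{epoch $k=1,\dots,K$, stopping after $T$ steps in total}
\STATE let $(\mu_k,\theta_k)$ solve \eqref{eq:tight}--\eqref{eq:data}, with objective value $g_k$
\STATE play $\mu_k$, adding each step to $E_k$, until $\sum_{t\in E_k}(g_k-r_t)>(1+3\sqrt K)\,w(|E_k|)$
\ENDFOR
\STATE if a program is infeasible or the loop ends early, play arbitrarily for the remaining steps
\end{algorithmic}
\end{algorithm}

\begin{remark}
The analysis of \citet{deng} treats the constraints of an approximate linear program as tight along the trajectory. This is not automatic, because an optimistic backup can leave the span of the basis. Here tightness is imposed by \eqref{eq:tight}, and we use none of their theorems.
\end{remark}

\subsection{Misspecified Value Functions}

When $\epsilon>0$, regression on $N$ features can amplify the error by a factor that depends on $N$. \textbf{Alg.}~\ref{algo:robust} avoids regression. It tests the policies of $\Pi$ against a falling target, in the spirit of \citet{azar}. It uses neither $\epsilon$ nor the scopes.

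\begin{algorithm}[tb]
\caption{Learning with an approximately linear value function}\label{algo:robust}
\begin{algorithmic}
\STATE $u=\lceil\sqrt{T/|\Pi|}\rceil$, and $n_\mu=y_\mu=0$ for all $\mu\in\Pi$
\FOR{target $g=1,\,1-1/u,\,\dots,\,0$, stopping after $T$ steps in total}
\FOR{$\mu\in\Pi$}
\WHILE{$y_\mu\ge n_\mu g-\beta\sqrt{n_\mu}-(u+1)B$}
\STATE play $\mu$ for one step, add $1$ to $n_\mu$, and add the reward to $y_\mu$
\ENDWHILE
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Runtime}

For a fixed $\mu$, constraint \eqref{eq:tight} amounts to at most $2^U|\mathcal I|$ linear equations in $\theta$. The planner therefore solves $|\Pi|$ linear programs in $N$ variables, and it is called at most $K$ times. \textbf{Alg.}~\ref{algo:robust} makes at most $T+(u+1)|\Pi|$ comparisons. Both algorithms run in time $(n+1)^{O(U)}$ times a fixed polynomial in $T$, $\log B$, $\log(1/\delta)$ and the bit length of the rewards.

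The next theorem shows that such an exponent is unavoidable. The randomized exponential time hypothesis (rETH) states that bounded-error algorithms for 3-SAT need time exponential in the number of variables.

\begin{theorem}\label{thm:lower}
Assume rETH. For every $\nu\in(0,1)$ there are $c,k_0>0$ such that the following holds whenever $k=\binom{A-2}{b}\ge k_0$. Consider average reward FMDPs with $n$ binary variables, $A$ actions, scope size $\zeta=2b+7$, singleton basis scopes and $\epsilon=0$. For no constant $F=F(A,b)$ does a learner, for all $T$, both run in time $F(nB)^{ck}T^{1/\nu}$ and have $\Reg(T)\le F(nB)^{ck}T^{1-\nu}$ with probability at least $2/3$. This holds even if the learner is given the model.
\end{theorem}

The proof is in \textbf{Appx.}~\ref{appx:lower}. For binary variables, $\zeta\ge9$ and sufficiently large $A\ge\zeta^2$, the upper and lower bounds show that the best exponent is $A^{\Theta(\zeta)}$.

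\section{Regret Analysis}

\begin{theorem}\label{thm:exact}
In every FSMDP with $\epsilon=0$, with probability at least $1-\delta$, \textbf{Alg.}~\ref{algo:exact} has
\[
\Reg(T)\le9\beta K\sqrt T=\widetilde O\big(BN\sqrt T\big).
\]
Here $N\le1+A(2\phi+l)2^d$ if the scopes are known, and $N\le1+A(n+1)^d$ if they are not.
\end{theorem}

\begin{theorem}\label{thm:robust}
In every FSMDP with misspecification $\epsilon$, with probability at least $1-\delta$, \textbf{Alg.}~\ref{algo:robust} has
\[
\Reg(T)\le C\epsilon T+3\beta\sqrt{|\Pi|\,T}.
\]
\end{theorem}

Both proofs are in \textbf{Appx.}~\ref{appx:regret}. They begin with the following rearrangement of \eqref{eq:avg}:
\begin{equation}\label{eq:identity}
g^*-\gap(s_t,a_t)-r_t=V^*(s_{t+1})-V^*(s_t)+\xi_t,
\end{equation}
where $\xi_t=\overline R(s_t,a_t)-r_t+PV^*(s_t,a_t)-V^*(s_{t+1})$ is a martingale difference with $|\xi_t|\le2B$. Over an interval of time, the first two terms on the right telescope. So $\theta^*$ satisfies \eqref{eq:data} with high probability, and \textbf{Thm.}~\ref{thm:structure} supplies a policy with which it satisfies \eqref{eq:tight}. This gives optimism, and a determinant argument bounds the number of epochs.

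\paragraph{Discussion}
In \textbf{Thm.}~\ref{thm:exact}, the size of $\Pi$ affects the running time but not the regret. For binary variables and known scopes, the regret is linear in the size of the local tables and in the range of $V^*$. This is the form of the bound stated by \citet{deng} for small width, and we do not need the reward components to be observed separately. In \textbf{Thm.}~\ref{thm:robust} the algorithm never sees the scopes, so $\epsilon$ may be taken for the \emph{best} choice of scopes of size at most $\zeta$.

\citet{deng} also ask for efficient planning with kernelized value functions. Taking all scopes of a fixed size gives the function space of the polynomial kernel of that degree on the hypercube, whose cost network is complete. Our results apply to this space whenever the parent scopes are bounded.

\section{Future Work}

With step-dependent weights, \textbf{Thm.}~\ref{thm:structure} gives the class $\Pi^\tau$, which is too large to enumerate. It would be useful to know which kinds of time dependence still allow a polynomial-time search. Our lower bound uses the average reward criterion, and we have not shown that discounted problems need the same exponent. Finally, the best value of $C$ lies between $A^{\Omega(d)}$ and $(Ad)^{O(d^2)}$, and we do not know whether a dimension-free $C$ can be combined with the regret of \textbf{Thm.}~\ref{thm:exact}.

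\begin{thebibliography}{99}\small
\bibitem[Allender et~al.(2002)]{allender} E.~Allender, S.~Arora, M.~Kearns, C.~Moore, and A.~Russell. A note on the representational incompatibility of function approximation and factored dynamics. \emph{NeurIPS}, 2002.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{JCSS}, 2008.
\bibitem[Azar et~al.(2013)]{azar} M.~G. Azar, A.~Lazaric, and E.~Brunskill. Regret bounds for reinforcement learning with policy advice. \emph{ECML PKDD}, 2013.
\bibitem[Buhrman and de~Wolf(2002)]{buhrman} H.~Buhrman and R.~de~Wolf. Complexity measures and decision tree complexity: a survey. \emph{Theoretical Computer Science}, 2002.
\bibitem[Chen et~al.(2006)]{chen} J.~Chen, X.~Huang, I.~Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{JCSS}, 2006.
\bibitem[Deng et~al.(2022)]{deng} Z.~Deng, S.~Devic, and B.~Juba. Polynomial time reinforcement learning in factored state MDPs with linear value functions. \emph{AISTATS}, 2022. arXiv:2107.05187.
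\bibitem[Du et~al.(2020)]{du20} S.~Du, S.~Kakade, R.~Wang, and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem[Du et~al.(2021)]{du21} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: a structural framework for provable generalization in RL. \emph{ICML}, 2021.
\bibitem[Fan(2026)]{fan} C.~Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
\bibitem[Frankl(1982)]{frankl} P.~Frankl. An extremal problem for two families of sets. \emph{European J. Combinatorics}, 1982.
\bibitem[Golowich and Moitra(2024)]{golowich} N.~Golowich and A.~Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. \emph{COLT}, 2024.
\bibitem[Guestrin et~al.(2003)]{guestrin} C.~Guestrin, D.~Koller, R.~Parr, and S.~Venkataraman. Efficient solution algorithms for factored MDPs. \emph{JAIR}, 2003.
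\bibitem[Impagliazzo et~al.(2001)]{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{JCSS}, 2001.
\bibitem[Jiang et~al.(2017)]{jiang} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
\bibitem[Kane et~al.(2022)]{kane} D.~Kane, S.~Liu, S.~Lovett, and G.~Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
\bibitem[Kane et~al.(2023)]{kane23} D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan, C.~Szepesv\'ari, and G.~Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.
\bibitem[Kearns and Koller(1999)]{kearns} M.~Kearns and D.~Koller. Efficient reinforcement learning in factored MDPs. \emph{IJCAI}, 1999.
\bibitem[Koller and Parr(2000)]{koller} D.~Koller and R.~Parr. Policy iteration for factored MDPs. \emph{UAI}, 2000.
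\bibitem[Kothari et~al.(2026)]{kothari} R.~Kothari, M.~Kovacs-Deak, D.~Wang, and R.~Z. Yang. Rational degree is polynomially related to degree. arXiv:2601.08727, 2026.
\bibitem[Lattimore et~al.(2020)]{lattimore} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Liberatore(2004)]{liberatore} P.~Liberatore. On polynomial sized MDP succinct policies. \emph{JAIR}, 2004.
\bibitem[Linial and Radhakrishnan(2005)]{linial} N.~Linial and J.~Radhakrishnan. Essential covers of the cube by hyperplanes. \emph{J. Combinatorial Theory A}, 2005.
\bibitem[Lov\'asz(1977)]{lovasz} L.~Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, 1977.
\bibitem[Mundhenk et~al.(2000)]{mundhenk} M.~Mundhenk, J.~Goldsmith, C.~Lusena, and E.~Allender. Complexity of finite-horizon Markov decision process problems. \emph{JACM}, 2000.
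\bibitem[Nisan and Szegedy(1994)]{nisan} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 1994.
\bibitem[O'Donnell(2014)]{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Osband and Van~Roy(2014)]{osband} I.~Osband and B.~Van~Roy. Near-optimal reinforcement learning in factored MDPs. \emph{NeurIPS}, 2014.
\bibitem[Pednekar and Podder(2026)]{pednekar} S.~Pednekar and S.~Podder. On the approximate non-deterministic degree of total Boolean functions. arXiv:2605.23336, 2026.
\bibitem[Rajagopalan and Saurabh(2026)]{rajagopalan} S.~Rajagopalan and N.~Saurabh. On non-deterministic representation of Boolean functions. arXiv:2611.11966, 2026.
\bibitem[Rosenberg and Mansour(2021)]{rosenberg} A.~Rosenberg and Y.~Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. \emph{NeurIPS}, 2021.
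\bibitem[Szita and L\H{o}rincz(2009)]{szita} I.~Szita and A.~L\H{o}rincz. Optimistic initialization and greediness lead to polynomial time learning in factored MDPs. \emph{ICML}, 2009.
\bibitem[Xu and Tewari(2020)]{xu} Z.~Xu and A.~Tewari. Reinforcement learning in factored MDPs: oracle-efficient algorithms and tighter regret bounds for the non-episodic setting. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Policy Class Derivation}\label{appx:structure}

\subsection{Tools}

Write $\|h\|$ for the maximum of $|h|$ on the cube, and $x^S$ for $x$ with the bits in $S$ flipped. Let $\partial_ih(x)$ be the value of $h$ with $x_i$ set to $1$ minus its value with $x_i$ set to $0$. Let $\partial_I=\prod_{i\in I}\partial_i$, with $\partial_\emptyset h=h$. We use three standard inequalities.

\emph{Markov.} If a univariate polynomial $p$ of degree at most $d'$ maps $[0,1]$ into an interval of length $M$, then $|p'|\le d'^2M$ on $[0,1]$.

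\emph{Efron--Stein.} If the bits of $z$ are independent and each has variance at most $\lambda$, then $\operatorname{Var}h(z)\le\lambda\,\E\sum_i(\partial_ih(z))^2$.

\emph{Bonami and Paley--Zygmund} \citep[Sec.~9.1]{odonnell}. If $h$ has degree at most $d$, then $\E h^4\le9^d(\E h^2)^2$ under the uniform distribution. Hence
\begin{equation}\label{eq:pz}
\Pr\Big[|h|\ge\tfrac12\sqrt{\E h^2}\Big]\ge\tfrac9{16}\,9^{-d}.
\end{equation}

The first lemma is the symmetrization argument of \citet{nisan}.

\begin{lemma}\label{lem:markov}
Let $h$ have degree at most $d'$ and take values in an interval of length $M$. For all $x$ and all pairwise disjoint $S_1,\dots,S_r$, we have $|\sum_t(h(x^{S_t})-h(x))|\le d'^2M$. In particular, $\sum_i|\partial_ih(x)|\le4d'^2\|h\|$.
\end{lemma}
\begin{proof}
Flip each $S_t$ independently with probability $\lambda$. The expected value of $h$ is a polynomial in $\lambda$ of degree at most $d'$, and its derivative at $0$ is the given sum. Apply Markov's inequality. For the second claim, treat separately the bits whose flips raise $h$ and those whose flips lower it, with $M=2\|h\|$.
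\end{proof}

\begin{lemma}\label{lem:extrapolate}
If $p$ is univariate of degree at most $d$ and $r\ge1$, then $|p(1)|\le(6r)^d\max_{j=0,\dots,d}|p(j/(rd))|$.
\end{lemma}
\begin{proof}
At the point $1$, the $j$th Lagrange basis polynomial has absolute value at most $(rd)^d/(j!(d-j)!)$. These bounds sum to $(2rd)^d/d!\le(6r)^d$.
\end{proof}

\subsection{Constructing the Decision Tree}

Call $f$ \emph{evasive} if for every $x$ there are $q/2$ pairwise disjoint, possibly empty, sets $S_t$ with $|f(x^{S_t})|\ge2$.

\begin{lemma}\label{lem:cover}
If $f_1,\dots,f_A$ have degree at most $d$ and $\min_a|f_a|\le1$ everywhere, then some $f_a$ is not evasive.
\end{lemma}
\begin{proof}
Let $x$ maximize $\prod_a(1+f_a^2)$, and let $M$ be the maximum. Choose $a$ with $|f_a(x)|\le1$, and put $h=\prod_{a'\ne a}(1+f_{a'}^2)$. Then $h$ has degree at most $2Ad$, takes values in $[0,M]$, and satisfies $h(x)\ge M/2$. Wherever $|f_a|\ge2$ we have $h\le M/5$. If $f_a$ were evasive, \textbf{Lemma}~\ref{lem:markov} would give $\frac q2\cdot\frac3{10}M\le4A^2d^2M$. This is false for $q=32A^2d^2$.
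\end{proof}

Degree is not a useful measure of progress here, since an arbitrarily small perturbation can raise it. We replace it by a quantity that ignores small derivatives. Call $I$ \emph{heavy} for $f$ if
\[
\|\partial_If\|\ge\Gamma^{2(d+1-|I|)}.
\]
The \emph{level} of $f$ is the largest size of a heavy set, or $-1$ if there is none. A function of degree at most $d$ has level at most $d$. The empty set is heavy exactly when $\|f\|\ge C_0$.

\begin{lemma}\label{lem:evasive}
Let $f$ have degree at most $d$ and level $k\ge0$. If $k=0$, or if $f$ has $q$ pairwise disjoint heavy sets of size $k$, then $f$ is evasive.
\end{lemma}
\begin{proof}
Let $I_1,\dots,I_q$ be these sets, all empty if $k=0$, and let $W$ be their union. Put $h_t=\partial_{I_t}f$ and $M_t=\|h_t\|\ge\Gamma^2$. No set of size $k+1$ is heavy, so
\begin{equation}\label{eq:lipschitz}
\|\partial_ih_t\|\le M_t/\Gamma^2\qquad\text{for all }i.
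\end{equation}
Fix $x$. Take a maximizer of $|h_t|$, change it to agree with $x$ on $W$, and call the result $y_t$. Since $|W|\le qd\le\Gamma^2/2$, \eqref{eq:lipschitz} gives $|h_t(y_t)|\ge M_t/2$.

Let $z$ take each bit independently from $y_t$ with probability $\lambda$, and otherwise from $x$. Then $\E h_t(z)$ is a polynomial in $\lambda$ of degree at most $d$, equal to $h_t(y_t)$ at $\lambda=1$. By \textbf{Lemma}~\ref{lem:extrapolate}, there is $\lambda_t\le1/q$ for which the resulting random point $z_t$ has $|\E h_t(z_t)|\ge M_t/(2\Gamma)$. By Efron--Stein, \eqref{eq:lipschitz} and \textbf{Lemma}~\ref{lem:markov},
\[
\operatorname{Var}h_t(z_t)\le\frac1q\cdot\frac{M_t}{\Gamma^2}\cdot4d^2M_t\le\frac{M_t^2}{32\Gamma^2},
\]
where we used $q\ge128d^2$. By Chebyshev's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:success}
|h_t(z_t)|\ge\frac{M_t}{4\Gamma}\ge\frac\Gamma4\ge2^{d+1}.
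\end{equation}

Since $\sum_t\lambda_t\le1$, we can couple these points as follows. Each bit independently receives at most one label, namely label $t$ with probability $\lambda_t$. The point $z_t$ copies $y_t$ on the bits labelled $t$ and copies $x$ elsewhere. The sets on which the $z_t$ differ from $x$ are then pairwise disjoint, and they avoid $W$. Fix an outcome in which \eqref{eq:success} holds for at least $q/2$ indices.

For each such $t$, the number $h_t(z_t)$ is a signed sum of $2^k$ values of $f$ at points that agree with $z_t$ outside $I_t$. At one of these points $|f|\ge2$. This point differs from $x$ only within $I_t$ and where $z_t$ differs from $x$. These sets are disjoint for different $t$.
\end{proof}

\begin{proof}[Proof of \textbf{Prop.}~\ref{prop:tree}]
If $\eta>0$, rescale so that $\eta=1$. At a node of the tree, restrict all the $f_a$ to the current subcube $\sigma$. If $\|f_a\|_\sigma<C_0$ for some $a$, output $a$. Otherwise every level is nonnegative. By \textbf{Lemmas}~\ref{lem:cover} and~\ref{lem:evasive}, some $f_a$ has level $k\ge1$ and does not have $q$ disjoint heavy sets of size $k$. Query all the bits in a maximal disjoint family of such sets. There are fewer than $qd$ of them.

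Every heavy set of size $k$ for $f_a$ contains a queried bit, and restriction creates no new heavy sets. So the level of $f_a$ falls, and no other level rises. The sum of the levels starts at no more than $Ad$ and is positive whenever we query. Hence each path has at most $Ad$ rounds of queries, and the depth is at most $Ad\cdot qd=D$.

If $\eta=0$, apply this result with positive values of $\eta$ tending to $0$. There are finitely many trees of depth at most $D$, so one of them works along a subsequence, and it finds an exact zero.
\end{proof}

\subsection{Compressing the Tree}

We use a quantitative form of the general position method for two-families theorems \citep{lovasz,frankl}. The last step is the determinant exchange used for barycentric spanners \citep{awerbuch}.

\begin{proof}[Proof of \textbf{Prop.}~\ref{prop:helly}]
Suppose that every subfamily of size less than $L$ fails. Starting from the empty subfamily, we can then choose $\sigma_1,\dots,\sigma_L\in\mathcal F$ and $g_1,\dots,g_L$ of degree at most $d$ with
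\[
\|g_t\|_{\sigma_t}=1,\qquad\|g_t\|_{\sigma_j}\le1/\Lambda\quad(j<t).
\]
Let $J_t$ be the set of bits fixed by $\sigma_t$, and let $J=\bigcup_tJ_t$. Choose $y_t\in\sigma_t$ with $|g_t(y_t)|=1$.

\emph{Step 1: reducing the number of variables.} Extend each $g_t$ multilinearly to $[0,1]^n$. Introduce new bits $u_{j,c}$ for $j\in[L]$ and $c\in[d]$. For each $i\notin J$, substitute
\[
x_i=\frac1{Ld}\sum_{j,c}u_{j,c}\,(y_j)_i\in[0,1].
\]
This gives functions $\tilde g_t$ of degree at most $d$ on a cube of dimension $n'=|J|+Ld\le2LD$. Let $\tilde\sigma_j$ be the subcube of this cube with the same constraints as $\sigma_j$. The values of $\tilde g_t$ on $\tilde\sigma_j$ are averages of values of $g_t$ on $\sigma_j$. Hence $\|\tilde g_t\|_{\tilde\sigma_j}\le1/\Lambda$ for $j<t$.

Let $p(\lambda)$ be the value of $g_t$ at the point equal to $y_t$ on $J$ and to $\lambda y_t$ outside $J$. Then $|p(1)|=1$, and $p(c/(Ld))$ is a value of $\tilde g_t$ on $\tilde\sigma_t$ for $c=0,\dots,d$. \textbf{Lemma}~\ref{lem:extrapolate} gives $\|\tilde g_t\|_{\tilde\sigma_t}\ge(6L)^{-d}$.

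The restriction of $\tilde g_t$ to $\tilde\sigma_t$ has at most $(n'+1)^d\le L^{2d}$ nonzero Fourier coefficients. By Cauchy--Schwarz, its root mean square is at least $(6L^2)^{-d}=2N_0^2/\Lambda$. By \eqref{eq:pz}, we have $|\tilde g_t|\ge N_0^2/\Lambda$ on at least a $\frac9{16}9^{-d}$ fraction of $\tilde\sigma_t$.

\emph{Step 2: passing to a cube of dimension $D^2$.} Choose a uniformly random map $\chi$ from the $n'$ bits to $[D^2]$, and an independent uniform $z\in\{0,1\}^{n'}$. Define $\psi:\{0,1\}^{D^2}\to\{0,1\}^{n'}$ by $\psi(v)_i=z_i\oplus v_{\chi(i)}$.

With probability at least $1/2$, the map $\chi$ is injective on $J_t$. In that case there is a unique $v_t$ supported on $\chi(J_t)$ with $\psi(v_t)\in\tilde\sigma_t$. It depends only on $\chi$ and $z[J_t]$, so given $\chi$ the point $\psi(v_t)$ is uniform on $\tilde\sigma_t$. Call $t$ \emph{good} if $\chi$ is injective on $J_t$ and $|\tilde g_t(\psi(v_t))|\ge N_0^2/\Lambda$. The expected number of good indices is at least $\frac9{32}9^{-d}L>N_0^2$.

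Fix an outcome with more than $N_0^2$ good indices. The functions $G_t=\tilde g_t\circ\psi$ have degree at most $d$. For good $t$ and good $j<t$,
\begin{equation}\label{eq:triangular}
|G_t(v_t)|\ge N_0^2/\Lambda,\qquad|G_t(v_j)|\le1/\Lambda .
\end{equation}

\emph{Step 3: counting.} Let $\Phi(v)$ be the $0/1$ vector of all monomials of degree at most $d$ evaluated at $v$. It has at most $N_0$ entries, and each $G_t$ is a linear function of $\Phi$. Append the rows $\Phi(v_t)$ to a matrix, for good $t$ in increasing order. When the rank is $k\ge1$, the largest absolute value of a $k\times k$ minor is an integer in $[1,k!]$, and $k!<N_0^{N_0}$.

Suppose that a new row does not raise the rank. Write it as $\sum_j\alpha_j\Phi(v_j)$, using the $k$ earlier rows of a largest minor. By \eqref{eq:triangular}, $\sum_j|\alpha_j|\ge N_0^2$, so some $|\alpha_j|\ge N_0$. Replacing row $j$ by the new row multiplies the absolute value of that minor by at least $N_0$. This can happen at most $N_0-1$ times at each rank. There are at most $N_0$ positive ranks, so there are at most $N_0^2$ good indices, a contradiction.
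\end{proof}

\section{Full Regret Analysis}\label{appx:regret}

\begin{proof}[Proof of \textbf{Thm.}~\ref{thm:exact}]
By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta$, every interval $E\subseteq[T]$ satisfies $|\sum_{t\in E}\xi_t|\le2B\sqrt{2|E|\log(2T^2/\delta)}$. On this event, \eqref{eq:identity} gives
\begin{equation}\label{eq:conc}
\Big|\sum_{t\in E}\big(g^*-\gap(s_t,a_t)-r_t\big)\Big|\le\beta\sqrt{|E|}\le w(|E|).
\end{equation}
By \eqref{eq:conc} and \textbf{Thm.}~\ref{thm:structure}, the pair $(\mu^\circ,\theta^*)$ is feasible in every epoch. Hence $g_k\ge g^*$.

We claim that fewer than $K$ epochs are completed. Write $g-f^\theta(s_t,a_t)=\langle\theta,\varphi_t\rangle$ with $\varphi_t\in\{0,\pm1\}^N$, and define
\[
X_j=\frac1{w(|E_j|)}\sum_{t\in E_j}\varphi_t,\qquad\Sigma_k=\lambda I+\sum_{j<k}X_jX_j^\top,\qquad\lambda=\frac1{4B^2N}.
\]
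Suppose that epoch $k\le K$ is completed, and put $z=\theta_k-\theta^*$. By \eqref{eq:data} and \eqref{eq:conc}, $|\langle z,X_j\rangle|\le2$ for $j<k$. Also $\|z\|_2^2\le16B^2N$. Thus $z^\top\Sigma_kz\le4K$.

By \eqref{eq:tight}, $\langle\theta_k,\varphi_t\rangle=g_k$ throughout $E_k$. The stopping rule and \eqref{eq:conc} therefore give $\langle z,X_k\rangle>3\sqrt K$. By Cauchy--Schwarz,
\[
\frac{\det\Sigma_{k+1}}{\det\Sigma_k}=1+X_k^\top\Sigma_k^{-1}X_k>1+\frac94>e .
\]
If $K$ epochs were completed, we would have $\det(\Sigma_{K+1}/\lambda)>e^K\ge(1+NT)^N$. However, $\sum_j\|X_j\|_2^2\le NT/\beta^2$, so the trace of $\Sigma_{K+1}/\lambda$ is at most $N(1+NT)$. This contradicts the AM--GM inequality and proves the claim.

All $T$ steps thus lie in at most $K$ epochs. The stopping rule had not fired before the last step of an epoch, so
\[
\sum_{t\in E_k}(g^*-r_t)\le\sum_{t\in E_k}(g_k-r_t)\le(1+3\sqrt K)\,w(|E_k|)+1\le8\beta\sqrt{K|E_k|}+1 .
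\]
Summing over the epochs gives $\Reg(T)\le8\beta K\sqrt T+K\le9\beta K\sqrt T$.
\end{proof}

\begin{proof}[Proof of \textbf{Thm.}~\ref{thm:robust}]
The bound is trivial if $T<|\Pi|$, so assume $T\ge|\Pi|$. At target $0$ the while condition always holds, so the algorithm plays all $T$ steps.

The decision to play $\mu^\circ$ at time $t$ is made before $\xi_t$ is drawn. The values of $\xi_t$ at the successive times when $\mu^\circ$ is played, padded with zeros, therefore form a martingale difference sequence. With probability at least $1-\delta$, the sum of the first $j$ of them is at most $\beta\sqrt j$ for every $j\le T$. The policy $\mu^\circ$ is played during at most $u+1$ intervals. So \eqref{eq:identity} and \textbf{Thm.}~\ref{thm:structure} give, at all times,
\[
y_{\mu^\circ}\ge n_{\mu^\circ}(g^*-C\epsilon)-\beta\sqrt{n_{\mu^\circ}}-(u+1)B .
\]
Hence $\mu^\circ$ is never abandoned at a target $g\le g^*-C\epsilon$. It follows that every target used is at least $g^*-C\epsilon-1/u$.

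For each policy $\mu$ that is played, apply the while condition at its last step. Since rewards are nonnegative, its final counts satisfy
\[
y_\mu\ge n_\mu(g^*-C\epsilon-1/u)-\beta\sqrt{n_\mu}-(u+2)B .
\]
Now sum over $\mu$, and use $\sum_\mu n_\mu=T$, $u+2\le4\sqrt{T/|\Pi|}$ and $\beta\ge4B$:
\[
\Reg(T)\le C\epsilon T+T/u+\beta\sqrt{|\Pi|T}+(u+2)B|\Pi|\le C\epsilon T+3\beta\sqrt{|\Pi|T}.\qedhere
\]
\end{proof}

\section{Lower Bounds}

\subsection{The Exponent of the Running Time}\label{appx:lower}

Under rETH there is $c_0>0$ such that, for all large $k$, no bounded-error algorithm decides $k$-Clique on $v$-vertex graphs in time $O(v^{c_0k})$ \citep[cf.][]{chen}. We recall the reason. By sparsification \citep{ipz}, 3-SAT with $r$ clauses needs time exponential in $r$. Split the clauses into $k$ groups, create a vertex for each satisfying assignment of each group, and join consistent assignments of different groups. The resulting $k$-Clique instance has at most $k7^{\lceil r/k\rceil}$ vertices.

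\begin{proof}[Proof of \textbf{Thm.}~\ref{thm:lower}]
Let $G$ be a graph with $v$ vertices and at least one edge. Index the ordered pairs of adjacent vertices by $\mathbb Z_M$. Put $p=A-2$, and let $I_1,\dots,I_k$ be the subsets of $[p]$ of size $b$.

\emph{States.} A state consists of an address $u\in\{0,1\}^p$, a question bit $x_\alpha$ for each vertex $\alpha$, and a \emph{ring} of $M$ bits for each pair $j<j'$ in $[k]$. A ring bit equal to $1$ is a \emph{token}. Position $(\alpha,\alpha')$ of ring $(j,j')$ \emph{names} $\alpha$ for $j$ and $\alpha'$ for $j'$. An index $j$ is \emph{active} if $u$ equals $1$ throughout $I_j$. The address and the question bits are drawn uniformly and afresh at every step. Initially each ring has one token.

\emph{Actions.} There are two \emph{answers} $a\in\{0,1\}$, and one action $\mathrm{pass}_w$ for each $w\in\{0,\dots,p\}\setminus\{b\}$. The action $\mathrm{pass}_w$ moves no token and costs $(|u|-w)^2$, where $|u|$ is the Hamming weight. Under answer $a$, a position is \emph{challenged} if, for some active index, it names a vertex $\alpha$ with $x_\alpha\ne a$. Each token at a challenged position $i$ moves to $i+1$ if that position is currently empty. Each move costs $1$. The reward is $1-\text{cost}/Z$, where $Z=k^2M+p^2$.

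The next value of a ring bit depends on at most three ring bits, four question bits and $2b$ address bits. The cost is a sum of terms with scopes no larger than this. So we have an FMDP with $A$ actions, scope size $2b+7$ and $n\le p+v+k^2v^2$.

\emph{A clique gives a linear value function.} Suppose that $\alpha_1,\dots,\alpha_k$ is a clique. Let the \emph{home} of ring $(j,j')$ be the position $(\alpha_j,\alpha_{j'})$. For any state, with any number of tokens, define
\[
V^*=-\frac1Z\sum_{\text{tokens}}\big((\text{home}-\text{position})\bmod M\big).
\]
This is a sum of functions of single bits, and its range has length at most $B=M$. A move from a position other than home raises $V^*$ by exactly $1/Z$, and a move from home lowers it. So $\overline R+PV^*\le1+V^*$ for every action.

Equality is attained at every state. If $|u|\ne b$, use $\mathrm{pass}_{|u|}$. If $|u|=b$, then exactly one index $j$ is active, and the answer $x_{\alpha_j}$ challenges no home. Thus $(1,V^*)$ solves \eqref{eq:avg}, we have $\epsilon=0$, and the regret is the total cost divided by $Z$.

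\emph{Low regret finds a clique.} Along the trajectory each ring has exactly one token. Call the tokens \emph{consistent} if, for each $j$, the tokens of all rings involving $j$ name the same vertex for $j$. Consistent tokens exhibit a $k$-clique.

If the tokens are inconsistent, then two of them name different vertices $\alpha,\alpha'$ for some $j$. With probability $2^{-p-1}$, the fresh address is the indicator of $I_j$ and $x_\alpha\ne x_{\alpha'}$. In that event every action costs at least $1$. Let $T\ge2^{p+6}$. By a Chernoff bound, with probability at least $1-e^{-4}$, either the tokens are consistent at some time or $\Reg(T)\ge2^{-p-2}T/Z$.

Suppose that a learner as in the theorem exists, with $F\ge1$. Simulate it for
\[
T=\big\lceil(2^{p+6}ZF(nB)^{ck})^{1/\nu}\big\rceil
\]
steps, stopping if it exceeds its time bound, and accept if the tokens are ever consistent. If $G$ has no $k$-clique, we never accept. If $G$ has one, the promised regret is less than $2^{-p-2}T/Z$, so we accept with probability at least $2/3-e^{-4}>0.6$. For fixed $A$ and $b$, the simulation takes time $O(v^{c_1(ck+1)/\nu^2})$, where $c_1$ is an absolute constant. For small enough $c$ and large enough $k_0$, this exponent is below $c_0k$, contradicting rETH.
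\end{proof}

\subsection{Examples for Remark~\ref{rmk:tight}}\label{appx:examples}

Both examples have horizon $1$, or equivalently $\gamma=0$.

Let $d\ge2$. The state consists of $u\in\{0,1\}^{A-2}$ and a bit $y_I$ for each $I\subseteq[A-2]$ of size $d-1$. For $w\in\{0,\dots,A-2\}\setminus\{d-1\}$, the action $\mathrm{pass}_w$ costs $(|u|-w)^2$. An answer $a\in\{0,1\}$ costs
\[
(|u|-d+1)^2+\sum_I\mathbf 1[y_I\ne a]\prod_{i\in I}u_i .
\]
These costs have degree at most $d$, and their minimum is $0$ at every state. After rescaling them into rewards, $V^*$ is constant and $\epsilon=0$. When $u$ is the indicator of $I$, the only optimal action is the answer $y_I$. So every optimal policy reads all $\binom{A-2}{d-1}$ bits $y_I$.

Now let $d$ be even, and let $\overline R(x,a)=1-\big(\frac{|x|}n-\frac{2a-1}{2A}\big)^d$ for $a\in[A]$. Then $V^*$ takes values in $[1-(2A)^{-d},1]$, so $\epsilon\le(2A)^{-d}$. A policy that reads $k$ bits takes the same action at the zero state and at some state of weight $n-k$. At one of these two states its gap is at least $2^{-d}(1-k/n)^d-(2A)^{-d}$. Letting $n\to\infty$ with $k$ fixed gives $C\ge A^d-1$.

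\end{document}
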